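# Soft Forward-Backward Representations Optimize General Utilities at Finite Rank and under Inexact Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft forward-backward representations (Soft FB) encode a family of stochastic policies that is searched at test time. Bagatella et al. (2026) proved that this family contains a near-optimal policy for every differentiable utility of the occupancy measure. Their theorem needs a finite MDP and an exact decomposition of successor measures, hence at least $|\mathcal S||\mathcal A|$ embedding dimensions. We relax all three requirements.

On general spaces and at any rank, a continuous model with error $\delta$ on a class of rewards is $2\delta$-optimal for every utility, concave or not, that is 1-Lipschitz in the associated metric. At full rank, nothing is lost as long as the Bellman residual has norm below 1. Both constants are sharp. For utilities that are Lipschitz in a maximum mean discrepancy, $O(\log|\mathcal A|/((1-\gamma)\epsilon^2))$ random features give $\epsilon$-optimality for all utilities at once, whatever the state space and dynamics. This dimension is optimal up to a constant among all methods with continuous task inference.

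## 1. Introduction

Zero-shot reinforcement learning (RL) pretrains a family of policies without rewards and selects one of them when a task arrives. Forward-backward (FB) representations (Touati & Ollivier, 2021) do this for additive rewards. Their maximum entropy variant, Soft FB (Bagatella et al., 2026), also handles *general utilities* (Zhang et al., 2020), such as imitation, exploration and robust objectives.

The guarantee for Soft FB describes an idealized model, which must reproduce every successor measure without error. This is only possible at full rank (Zheng et al., 2026), whereas the algorithm is run with 50-dimensional embeddings in continuous environments. Bagatella et al. leave open which policies are retrieved in that regime.

We address this question through one observation. If a policy family depends *continuously* on the reward and is nearly optimal for linear objectives, then a fixed-point theorem forces it to pass close to every occupancy measure. Our contributions are the following:

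- We extend the Soft FB guarantee to inexact models of any rank on general spaces, with a sharp constant (Theorem 4.1).
- We show that at full rank the original conclusion survives unchanged under training errors of constant size, and we find the threshold (Theorem 4.2).
- We give an embedding dimension that does not depend on the state space (Theorem 4.3), together with lower bounds (Theorems 5.1 and 5.2).

Sections 2 and 3 give notation and motivation. Sections 4 and 5 state the upper and lower bounds, and Sections 6 and 7 discuss earlier work and limitations. All proofs are in Appendix A.

## 2. Background

Consider a reward-free MDP $(\mathcal S,\mathcal A,P,\mu_0,\gamma)$ with standard Borel state and action spaces, and write $\mathcal X=\mathcal S\times\mathcal A$. Let $\Pi$ be the set of stationary Markov policies. A policy induces a transition operator $P^\pi$ on bounded measurable functions on $\mathcal X$, a successor operator and an occupancy measure:
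$$M^\pi=\sum_{t\ge0}\gamma^t(P^\pi)^t=(I-\gamma P^\pi)^{-1},\qquad m^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}^\pi(s_t,a_t).$$
We write $\langle m,g\rangle=\int g\,dm$. A *utility* is a real function $f$ on the convex hull of the occupancy measures.

Entropy is measured relative to a reference distribution $\nu$ on $\mathcal A$, which is uniform when $\mathcal A$ is finite. Define
$$k_\pi(s)=\mathrm{KL}(\pi(\cdot|s)\,\|\,\nu),\qquad h(\pi)=\langle m^\pi,k_\pi\rangle,\qquad \Pi_H=\{\pi:h(\pi)\le H\},$$
and let $\Pi_\infty$ be the set of policies with $h(\pi)<\infty$. For finite $\mathcal A$, $k_\pi$ is $\log|\mathcal A|$ minus the entropy, so $\Pi_{\log|\mathcal A|}$ **contains every policy**. For continuous actions, $\Pi_H$ contains every policy whose density with respect to $\nu$ is at most $e^H$.

A *reward class* $\mathcal R$ is a nonempty, convex, symmetric and uniformly bounded set of measurable rewards. It defines the seminorm
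$$\|m-m'\|_{\mathcal R}=\sup_{R\in\mathcal R}\langle m-m',R\rangle .$$
Examples are the total variation distance and, on bounded metric spaces, the Wasserstein distance. A utility has *modulus* $\omega$ in a seminorm if $|f(m)-f(m')|\le\omega(\|m-m'\|)$, where $\omega$ is continuous and nondecreasing with $\omega(0)=0$.

## 3. Soft Forward-Backward Representations and Approximation

In a finite MDP, Soft FB asks for $d\times|\mathcal X|$ matrices $F_z,B$ and policies $\pi_z$, for $z\in\mathbb R^d$, such that
$$M^z=F_z^\top B,\tag{1}$$
$$\pi_z\propto\exp\big(F_z^\top z-M^zk_z\big).\tag{2}$$
Here $M^z$, $m^z$ and $k_z$ refer to $\pi_z$. Using $-k_z$ in place of the entropy only shifts the exponent by a constant. Bagatella et al. define $M^\pi$ with an extra factor $1-\gamma$. We omit it, as their training losses do, so that (2) describes maximum entropy optimal policies.

**Theorem 3.1** (Bagatella et al., 2026, Theorem 4.2). *If (1) and (2) hold for all $z$, then $\sup_zf(m^z)=\max_{\pi\in\Pi}f(m^\pi)$ for every differentiable $f$.*

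Their proof retrieves a full-support policy $\pi$ from the embedding $z=B\log\pi$. This step does not tolerate approximation. A low-rank $B$ discards part of the reward $\log\pi$, and any error in $F_z$ is multiplied by a reward that blows up near deterministic policies. In fact, accuracy alone is not enough.

**Remark 3.2.** For every $\delta\in(0,1)$, there are models that satisfy (2) and satisfy (1) up to error $\delta$ on a reward $R_0$, yet lose almost 1 on the utility $-|\langle m,R_0\rangle|$.

**Counterexample.** Take one state, one action of reward $+1$ and many actions of reward $-1$. A jump of size $2\delta$ in $F_z$ makes the policy skip all balanced behaviors (Appendix A.2). The next section shows that such jumps are the only obstruction.

## 4. Approximate Soft Forward-Backward Representations

### 4.1 Core model

A *model of dimension $d$* has three components:

- a bounded linear map $B$ from bounded rewards to $\mathbb R^d$, typically $BR=\mathbb E_\rho[b\,R]$ for backward features $b$ and a data distribution $\rho$;
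- bounded measurable forward maps $F_z:\mathcal X\to\mathbb R^d$;
- bounded measurable entropy critics $C_z:\mathcal X\to\mathbb R$.

Its policies are
$$\pi_z(da|s)\propto e^{\ell_z(s,a)}\nu(da),\qquad \ell_z=F_z^\top z+C_z .$$

Given a reward class $\mathcal R$, let $\mathcal Z=B(\operatorname{span}\mathcal R)$. The errors of the model on $\mathcal R$ are
$$\delta=\sup_{z\in\mathcal Z,\ R\in\mathcal R}\|M^zR-F_z^\top BR\|_\infty,\qquad \xi=\sup_{z\in\mathcal Z}\|C_z+M^zk_z\|_\infty .$$
For finite $\mathcal A$, every uniformly bounded critic has $\xi<\infty$. The model is *exact on $\mathcal R$* if $\delta=\xi=0$.

The model is *continuous* if, on $\mathcal Z$, the map $z\mapsto\ell_z(x)$ is continuous for each $x$ and $\|\ell_z\|_\infty$ is locally bounded. Neural networks with continuous activations on compact domains have this property. So does every exact model (Lemma A.3).

### 4.2 Guarantees

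**Theorem 4.1.** *Consider a continuous model of any dimension with finite errors $\delta,\xi$ on $\mathcal R$. For every $\pi\in\Pi_\infty$ and $\lambda>0$, there is $z$ in the closure of $\lambda B\mathcal R$ such that*
$$\|m^\pi-m^z\|_{\mathcal R}\le2\delta+\frac{h(\pi)+2\xi}{\lambda}.$$
*Consequently, every utility with modulus $\omega$ in $\|\cdot\|_{\mathcal R}$ satisfies*
$$\sup_{\pi\in\Pi_\infty}f(m^\pi)-\sup_{z}f(m^z)\le\omega(2\delta).$$
*The constant 2 cannot be lowered, for any $\gamma$.*

Theorem 3.1 is the special case with a finite MDP, $\mathcal R=[-1,1]^{\mathcal X}$ and $\delta=\xi=0$, since a continuous function on the occupancy polytope has a modulus. Classes of state-only rewards cover models whose backward features ignore the action.

At full rank, errors of constant size cost nothing at all. The relevant quantity is the Bellman residual of the decomposition,
$$E_z=(I-\gamma P^{\pi_z})F_z^\top B-I .$$

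**Theorem 4.2.** *Let the MDP be finite and let $\mathcal Z$ be the range of $B$. Consider a continuous model with $c=\sup_{z\in\mathcal Z}\|C_z\|_\infty<\infty$. Suppose that $\kappa=\sup_{z\in\mathcal Z}\|E_z\|<1$ in the operator norm induced by some norm on $\mathbb R^{\mathcal X}$. Then every full-support policy $\pi$ equals $\pi_{BR}$ for some $R$, and*
$$\sup_zf(m^z)=\max_{\pi\in\Pi}f(m^\pi)\quad\text{for every continuous }f .$$
*For the supremum norm, one can take $\|R\|_\infty\le2(\|\log\pi\|_\infty+c)/(1-\kappa)$. The conclusion can fail when $\kappa=1$.*

Theorem 3.1 assumes $\kappa=0$, while the untrained model $F_z=0$ has $\kappa=1$. Any uniform improvement over the untrained model is therefore enough.

### 4.3 Embedding dimension

The condition $\kappa<1$ still forces $d\ge|\mathcal S||\mathcal A|$. We now ask how small $d$ can be.

Fix a measurable map $\phi:\mathcal X\to\ell^2$ with $\|\phi(x)\|_2\le1$. Its maximum mean discrepancy (MMD; Gretton et al., 2012) is
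$$\|m-m'\|_\phi=\|\langle m-m',\phi\rangle\|_2 .$$
One-hot features give the Euclidean distance between occupancies. Gaussian and Laplace kernels in any dimension are also covered. The following utilities are 1-Lipschitz:

- linear RL, $\langle m,w^\top\phi\rangle$ with $\|w\|_2\le1$;
- imitation, $-\|m-m^\star\|_\phi$;
- exploration, $-\|m\|_\phi$;
- minima and maxima of these, which include robust and non-concave objectives.

Let $\phi_N$ be the first $N$ coordinates of $\phi$, and let $G$ be a $d\times N$ matrix of independent standard Gaussians. Set
$$b=G\phi_N/\sqrt d,\qquad \mathcal R_b=\{u^\top b:\|u\|_2\le1\}.$$
The truncation only serves to keep $b$ bounded, and is unnecessary when $\phi$ is finite-dimensional.

**Theorem 4.3.** *Fix any MDP, $H,\epsilon>0$, $p\in(0,1/2]$ and*
$$d\ge\frac{800\,H}{(1-\gamma)\epsilon^2}+25\log\frac1p .$$
*For every sufficiently large $N$, the following holds with probability at least $1-p$. For every continuous model with errors $\delta\le\epsilon/64$ and $\xi\le H/4$ on $\mathcal R_b$, and every $\pi\in\Pi_H$, there is $z=B(u^\top b)$ with*
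$$\|u\|_2\le 8H/\epsilon,\qquad\|m^\pi-m^z\|_\phi\le\epsilon .$$
*Hence, simultaneously for all utilities with modulus $\omega$ in $\|\cdot\|_\phi$,*
$$\sup_{\pi\in\Pi_H}f(m^\pi)-\sup_zf(m^z)\le\omega(\epsilon).$$
*A model of dimension $d$ that is exact on $\mathcal R_b$ always exists.*

With finitely many actions, take $H=\log|\mathcal A|$, so that the comparison is with all Markov policies. The required dimension then changes from
$$|\mathcal S||\mathcal A|\qquad\text{to}\qquad O\!\left(\frac{\log|\mathcal A|}{(1-\gamma)\epsilon^2}\right).$$

No low-rank structure or spectral decay is assumed, and (1) only has to hold on $d$ random rewards. These rewards need not approximate the task. For one-hot $\phi$ and $d<|\mathcal X|$, some unit rewards are orthogonal to every feature, and the theorem covers them too.

### 4.4 Inference

As in Theorem 3.1, the embedding for a general utility is obtained by search. For concave utilities it can also be chosen stably.

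**Proposition 4.4.** *On the event of Theorem 4.3, consider a model that is exact on $\mathcal R_b$. There is a map $f\mapsto z(f)$ on the concave utilities that are 1-Lipschitz in $\|\cdot\|_\phi$, continuous for the uniform metric, such that $f(m^{z(f)})\ge\sup_{\pi\in\Pi_H}f(m^\pi)-\epsilon$.*

## 5. Lower Bounds

The first bound applies to arbitrary policy families, whether or not they come from Soft FB. Lipschitz conditions on occupancies refer to $\|\cdot\|_\phi$.

**Theorem 5.1.** *Let $2\le|\mathcal A|<\infty$, $\gamma\in[1/2,1)$ and $\epsilon\in(0,1/16]$. There are a finite MDP, a feature map $\phi$ and an integer*
$$N\ge\frac{\log_2|\mathcal A|}{2048\,(1-\gamma)\epsilon^2}$$
*such that the following holds for every policy family $\{\pi_z\}$ indexed by a subset of $\mathbb R^d$.*

*(a) Suppose that a continuous map $w\mapsto z(w)$ makes $\pi_{z(w)}$ $\epsilon$-optimal for $\langle m,w^\top\phi\rangle$, for every unit vector $w$. Then $d\ge N$.*

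*(b) Suppose that the indices lie in the unit ball, that $z\mapsto m^z$ is $\Lambda$-Lipschitz, and that $\sup_zf(m^z)\ge\max_\pi f(m^\pi)-\epsilon$ for every concave 1-Lipschitz $f$. Then $d\ge N/\log_2(1+4\Lambda/\epsilon)$.*

Part (a) matches Theorem 4.3 and Proposition 4.4 in $|\mathcal A|$, $\gamma$ and $\epsilon$ simultaneously. Part (b) shows that unrestricted search saves at most a logarithmic factor when the family has a polynomial Lipschitz constant.

For maximum entropy policies, the rate $\epsilon^{-2}$ is necessary with no condition on inference or on the size of embeddings.

**Theorem 5.2.** *For every $\gamma$ and $\epsilon\in(0,1/2]$, there are a finite two-action MDP and a feature map with the following property. If the maximum entropy optimal policies of a $d$-dimensional reward space come within $\epsilon$ of the optimum of every concave 1-Lipschitz utility, then $d>\frac1{50}\lfloor1/(4\epsilon^2)\rfloor$.*

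The same construction shows that $\ell_1$ accuracy $1/4$ requires $d>|\mathcal S|/50$. The MMD in Theorem 4.3 therefore cannot be replaced by total variation.

## 6. Related Works

**Zero-shot Reinforcement Learning.** The closest result is Theorem 3.1. For linear rewards and greedy policies, Touati & Ollivier (2021) bound the loss of an approximate FB model by a multiple of its error. Theorem 4.1 gives a bound of this type for nonlinear utilities, where it is false without continuity. Zheng et al. (2026) show that exact FB representations need full rank, and that low-rank ones can mispredict values badly. This is consistent with Theorem 4.3, which selects policies by search.

With fixed backward features, FB reduces to successor features (Barreto et al., 2017; Touati et al., 2023). Chen et al. (2023) use random features as rewards, and bound the value error for a given reward under coverage assumptions. In Theorem 4.3, a single draw serves all utilities.

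**Non-linear Reinforcement Learning.** Concave utilities can be optimized by mixing solutions of linear problems (Hazan et al., 2019; Zahavy et al., 2021). Exact maximum entropy policies can match feature expectations, by convex duality (Ziebart et al., 2010). Proposition 4.4 uses a regularized form of that idea. Duality is unavailable for inexact models, whose policies need not optimize any objective, so we use Brouwer's theorem instead. Continuity replaces randomization in a similar way in deterministic calibration (Kakade & Foster, 2004) and defensive forecasting (Vovk et al., 2005).

**Dimension reduction.** Sketching distributions by random moments is studied by Gribonval et al. (2021). Random feature bounds for preserving the MMD depend on the number of points (Joshi et al., 2011) or on the geometry of the domain (Dutta & Dutta, 2026). We avoid this dependence because an agent can only move its occupancy a bounded KL distance from that of the reference policy.

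The supporting tools are classical. They are Gordon's (1988) inequality, the information bound of Russo & Zou (2016), the Borsuk–Ulam argument for continuous widths (DeVore et al., 1989), and the counting of sign patterns.

## 7. Conclusion

Soft FB can optimize general utilities without exact training or full rank. Continuity transfers its accuracy on linear rewards to nonlinear utilities. For utilities that are regular in an MMD, the required dimension is governed by the horizon and the action entropy.

**Limitations and Future Work.** Like Theorem 3.1, our results concern expressiveness and do not bound the cost of search. They assume uniform error bounds and Gibbs policies, so Gaussian actors are not covered. Theorem 4.3 uses random backward features, and we do not claim that joint training finds features of the same quality. It remains open whether the factor $\log|\mathcal A|/(1-\gamma)$ is needed when inference may be discontinuous and the family may be arbitrarily steep.

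## A. Theoretical results and proofs

### A.1 Proofs

We use the Gibbs (Donsker–Varadhan) inequality throughout. For probability measures $m,\rho$ and bounded $g$,
$$\langle m,g\rangle-\mathrm{KL}(m\|\rho)\le\log\langle\rho,e^g\rangle,\tag{3}$$
with equality when $m\propto e^g\rho$.

The first lemma is a soft version of the performance difference argument (Kakade & Langford, 2002).

**Lemma A.1.** *Let $R$ be bounded and suppose that $\|\ell_z-M^z(R-k_z)\|_\infty\le\eta$. Then every $\pi\in\Pi_\infty$ satisfies*
$$\langle m^\pi-m^z,R\rangle+h(\pi_z)\le h(\pi)+2\eta .$$

*Proof.* The function $k_z$ is bounded because $\ell_z$ is. Put $Q=M^z(R-k_z)$ and $V(s)=\int Q(s,a)\,\pi_z(da|s)$, so that $R-k_z=Q-\gamma PV$. Telescoping gives $\langle m^{\pi'},V-\gamma PV\rangle=(1-\gamma)\langle\mu_0,V\rangle$ for every policy $\pi'$. Hence
$$\langle m^{\pi'},R-k_z\rangle=\langle m^{\pi'},Q-V\rangle+(1-\gamma)\langle\mu_0,V\rangle .$$
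Subtract the case $\pi'=\pi_z$, where $\langle m^z,Q-V\rangle=0$, from the case $\pi'=\pi$:
$$\langle m^\pi-m^z,R\rangle+h(\pi_z)=\langle m^\pi,Q-V+k_z\rangle .$$
By (3), $\int\ell_z\,d\pi-k_\pi\le\int\ell_z\,d\pi_z-k_z$ at every state. Replacing $\ell_z$ by $Q$ gives $\int Q\,d\pi-V+k_z\le k_\pi+2\eta$. Integrating against $m^\pi$ finishes the proof. ∎

The next lemma finds a reward that witnesses the distance from a target to that reward's own policy.

**Lemma A.2.** *In a continuous model, $z\mapsto m^z$ is continuous on $\mathcal Z$ in total variation. For every probability measure $m$ on $\mathcal X$ and all $\lambda,\tau>0$, there is $R\in\mathcal R$ such that $z=\lambda BR$ satisfies*
$$\langle m-m^z,R\rangle\ge\|m-m^z\|_{\mathcal R}-\tau .$$

*Proof.* Let $z_n\to z$. By dominated convergence, $\Delta_n(s)=\|\pi_{z_n}(\cdot|s)-\pi_z(\cdot|s)\|_1\to0$ for every $s$. Switching the policy one time step at a time bounds the distance between the two laws of $(s_t,a_t)$ by $\sum_{j\le t}\mathbb E^{\pi_z}\Delta_n(s_j)$. Therefore
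$$\|m^{z_n}-m^z\|_1\le\frac{\langle m^z,\Delta_n\rangle}{1-\gamma}\to0 .$$

Let $K\subset\mathcal Z$ be the closure of $\lambda B\mathcal R$, which is compact and convex. The sets
$$U_R=\{z\in K:\langle m-m^z,R\rangle>\|m-m^z\|_{\mathcal R}-\tau\},\qquad R\in\mathcal R,$$
cover $K$. They are open in $K$, since $\mathcal R$ is uniformly bounded. Choose a finite subcover $\{U_{R_j}\}$ and a subordinate partition of unity $\{\alpha_j\}$, and set $R(z)=\sum_j\alpha_j(z)R_j$.

Then $R(z)\in\mathcal R$ by convexity, and $z\in U_{R(z)}$ by linearity. The map $z\mapsto\lambda BR(z)$ is continuous from $K$ to $K$. By Brouwer's theorem it has a fixed point, which is the required $z$. ∎

**Proof of Theorem 4.1.** Take $R$ and $z=\lambda BR$ from Lemma A.2 with $m=m^\pi$. Then
$$\ell_z-M^z(\lambda R-k_z)=\lambda(F_z^\top BR-M^zR)+(C_z+M^zk_z),$$
which has supremum norm at most $\lambda\delta+\xi$. Lemma A.1 with reward $\lambda R$ gives
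$$\lambda\|m^\pi-m^z\|_{\mathcal R}+h(\pi_z)\le h(\pi)+2\lambda\delta+2\xi+\lambda\tau .\tag{4}$$
We have $h(\pi_z)\ge0$, and the continuous function $z\mapsto\|m^\pi-m^z\|_{\mathcal R}$ attains its minimum on $K$. Letting $\tau\to0$ proves the first claim. Applying $\omega$, letting $\lambda\to\infty$ and taking the supremum over $\pi$ proves the second. Sharpness is shown in Appendix A.2. ∎

**Proof of Theorem 4.2.** Fix a full-support policy $\pi$. For $R\in\mathbb R^{\mathcal X}$ and $z=BR$, define
$$\Psi(R)=R-(I-\gamma P^{\pi_z})(\ell_z-\log\pi)=-E_zR+(I-\gamma P^{\pi_z})(\log\pi-C_z).$$
The first expression shows that $\Psi$ is continuous. The second gives $\|\Psi(R)\|\le\kappa\|R\|+c'$ for a constant $c'$ independent of $R$. For the supremum norm, $c'=2(\|\log\pi\|_\infty+c)$ works.

Thus $\Psi$ maps the closed ball of radius $c'/(1-\kappa)$ to itself, and has a fixed point there by Brouwer's theorem. Since $I-\gamma P^{\pi_z}$ is invertible, $\ell_z=\log\pi$ at that point, so $\pi_z=\pi$.

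Full-support policies are dense and $\pi\mapsto m^\pi$ is continuous, which gives the claim for $f$. Finally, the model $F_z=0$, $C_z=0$ has $\kappa=1$ and retrieves only the uniform policy. ∎

We next describe exact models.

**Lemma A.3.** *(i) A model that is exact on $\mathcal R$ is continuous, and $\pi_{BR}$ is the maximum entropy optimal policy for each $R\in\operatorname{span}\mathcal R$. (ii) For every bounded measurable $b:\mathcal X\to\mathbb R^d$, some model of dimension $d$ is exact on $\mathcal R_b$.*

*Proof.* The soft Bellman equation (Haarnoja et al., 2017)
$$q=R+\gamma P\Big(\log\int e^{q}\,d\nu\Big)$$
is the fixed-point equation of a $\gamma$-contraction. It has a unique bounded solution $q_R$, which is Lipschitz in $R$ for the supremum norm. The maximum entropy optimal policy is proportional to $e^{q_R}\nu$.

For bounded $q$ and $\pi\propto e^q\nu$, equality in (3) reads $\int(q-k_\pi)\,d\pi=\log\int e^q\,d\nu$. Hence
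$$q=q_R\iff q-k_\pi=M^\pi(R-k_\pi).\tag{5}$$

(i) For $z=BR$, exactness gives $\ell_z=M^z(R-k_z)$. Apply (5) to $q=\ell_z+k_z$, which induces $\pi_z$ because $k_z$ does not depend on the action. We obtain $\pi_z\propto e^{q_R}\nu$ and $\ell_z=q_R-k_z$. So $\ell_z$ is continuous in $R$ for the supremum norm. Composing with a linear right inverse of $B:\operatorname{span}\mathcal R\to\mathcal Z$ gives continuity in $z$.

(ii) Let $W=\operatorname{span}\mathcal R_b$. Choose a distribution $\rho$ under which no nonzero element of $W$ vanishes almost everywhere. A finitely supported one exists because $\dim W<\infty$. The map $BR=\mathbb E_\rho[bR]$ is injective on $W$, since $u^\top B(u^\top b)=\mathbb E_\rho[(u^\top b)^2]$. So there is a linear map $z\mapsto R_z$ from $\mathbb R^d$ to $W$ with $R_{BR}=R$ for $R\in W$.

Let $\pi_z\propto e^{q_{R_z}}\nu$. Define $F_z$ by $F_z^\top z'=M^zR_{z'}$ for all $z'$, and let $C_z=-M^zk_z$. By (5), $\ell_z=q_{R_z}-k_z$, so these logits do induce $\pi_z$. Both errors vanish by construction. ∎

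For Theorem 4.3, let $m^\nu$ be the occupancy of the policy that plays $\nu$ at every state. Put
$$J=\frac{2H}{1-\gamma},\qquad\mathcal K=\{m:\mathrm{KL}(m\|m^\nu)\le J\}.$$
The set $\mathcal K$ is convex.

**Lemma A.4.** *If $h(\pi)\le2H$, then $m^\pi\in\mathcal K$.*

*Proof.* By the chain rule, the divergence between the laws of $(s_0,a_0,\dots,s_t,a_t)$ under $\pi$ and under $\nu$ is $\sum_{j\le t}\mathbb E^\pi k_\pi(s_j)$. Data processing and joint convexity give
$$\mathrm{KL}(m^\pi\|m^\nu)\le(1-\gamma)\sum_t\gamma^t\sum_{j\le t}\mathbb E^\pi k_\pi(s_j)=\sum_j\gamma^j\,\mathbb E^\pi k_\pi(s_j)=\frac{h(\pi)}{1-\gamma}.\qquad∎$$

**Lemma A.5.** *Let $d$ be as in Theorem 4.3 and let $N$ be sufficiently large. With probability at least $1-p$, all $m,m'\in\mathcal K$ satisfy*
$$\|\langle m-m',b\rangle\|_2\le\epsilon/4\ \Longrightarrow\ \|m-m'\|_\phi\le3\epsilon/4 .$$

*Proof.* *Truncation.* View $\phi_N$ as an element of $\ell^2$. By (3), every $m\in\mathcal K$ satisfies
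$$t\,\langle m,\|\phi-\phi_N\|_2\rangle\le J+\log\langle m^\nu,e^{t\|\phi-\phi_N\|_2}\rangle .$$
Take $t=16J/\epsilon$. By dominated convergence, the logarithm is at most $J$ for large $N$. Then $\langle m,\|\phi-\phi_N\|_2\rangle\le\epsilon/8$ on all of $\mathcal K$.

*Gaussian width.* For bounded $D\subset\mathbb R^N$, let $\mathrm w(D)=\mathbb E\sup_{v\in D}g^\top v$, where $g$ is a standard Gaussian vector. By (3) and Jensen's inequality, for every $t>0$,
$$t\,\mathbb E\sup_{m\in\mathcal K}\langle m,g^\top\phi_N\rangle\le J+\log\langle m^\nu,\mathbb E\,e^{tg^\top\phi_N}\rangle\le J+t^2/2 .$$
Taking $t=\sqrt{2J}$ shows that $D=\{\langle m-m',\phi_N\rangle:m,m'\in\mathcal K\}$ has $\mathrm w(D)\le2\sqrt{2J}$.

Let $\Omega$ be the closure of $\{v/\|v\|_2:v\in D,\ \|v\|_2>\epsilon/2\}$. If $\Omega$ is empty, the truncation bound already proves the lemma. Otherwise, since $D$ is convex and contains $0$, the set $(\epsilon/2)\Omega$ lies in the closure of $D$. So $\mathrm w(\Omega)^2\le32J/\epsilon^2$.

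*Random projection.* Gordon's (1988) inequality states that, for a closed subset $\Omega$ of the unit sphere,
$$\mathbb E\min_{v\in\Omega}\|Gv\|_2\ge\frac d{\sqrt{d+1}}-\mathrm w(\Omega).$$
The minimum is 1-Lipschitz in $G$. By Gaussian concentration, it falls below its mean by more than $t_p=\sqrt{2\log(1/p)}$ with probability at most $p$.

Since $d\ge25\log2$, we have $d/\sqrt{d+1}\ge0.9\sqrt d$. Moreover,
$$(\mathrm w(\Omega)+t_p)^2\le\frac{128H}{(1-\gamma)\epsilon^2}+4\log\frac1p\le0.16\,d .$$
Hence $\min_{v\in\Omega}\|Gv\|_2\ge\sqrt d/2$ with probability at least $1-p$.

On this event, let $v=\langle m-m',\phi_N\rangle$. If $\|v\|_2>\epsilon/2$, then $\|\langle m-m',b\rangle\|_2=\|Gv\|_2/\sqrt d>\epsilon/4$. The premise therefore forces $\|v\|_2\le\epsilon/2$. Adding the two truncation errors gives $3\epsilon/4$. ∎

**Proof of Theorem 4.3.** Work on the event of Lemma A.5, and let $\pi\in\Pi_H$. Apply (4) to $\mathcal R_b$ with $\lambda=8H/\epsilon$ and $\tau=\epsilon/32$. This gives $z=B(u^\top b)$ with $\|u\|_2\le\lambda$ and
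$$\lambda\|\langle m^\pi-m^z,b\rangle\|_2+h(\pi_z)\le H+\frac H4+\frac H2+\frac H4=2H .$$
Both terms on the left are nonnegative. So $\|\langle m^\pi-m^z,b\rangle\|_2\le\epsilon/4$ and $h(\pi_z)\le2H$. By Lemma A.4 both occupancies lie in $\mathcal K$, and Lemma A.5 gives $\|m^\pi-m^z\|_\phi\le3\epsilon/4$. The bound for utilities follows, and Lemma A.3 supplies an exact model. ∎

**Proof of Proposition 4.4.** Work on the event of Lemma A.5. Write $\pi^u=\pi_{B(u^\top b)}$ and $\psi(u)=\langle m^{\pi^u},b\rangle$. The map $\psi$ is bounded and continuous. Lemma A.1 with $\eta=0$ gives
$$u^\top\big(\langle m^\pi,b\rangle-\psi(u)\big)+h(\pi^u)\le h(\pi)\qquad\text{for all }\pi\in\Pi_\infty.\tag{6}$$
Adding (6) for the pairs $(u,\pi^{u'})$ and $(u',\pi^u)$ yields $(u-u')^\top(\psi(u)-\psi(u'))\ge0$.

Let $\beta=16H/\epsilon^2$. For each $y\in\mathbb R^d$, the equation $u=\beta(y-\psi(u))$ has a solution by Brouwer's theorem. By monotonicity, solutions $u,u'$ for $y,y'$ satisfy
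$$\|u-u'\|_2^2\le\beta(u-u')^\top(y-y').$$
So the solution $u(y)$ is unique and $\beta$-Lipschitz in $y$.

Let $m$ be a finite mixture of occupancies of policies in $\Pi_H$, and set $y=\langle m,b\rangle$ and $u=u(y)$. Averaging (6) over the mixture gives
$$\beta\|y-\psi(u)\|_2^2+h(\pi^u)\le H .$$
By Lemmas A.4 and A.5 and the convexity of $\mathcal K$, we get $\|m-m^{\pi^u}\|_\phi\le3\epsilon/4$.

The sets $\{f:f(m^\pi)>\sup_{\pi'\in\Pi_H}f(m^{\pi'})-\epsilon/4\}$, for $\pi\in\Pi_H$, form an open cover of the metric space of concave 1-Lipschitz utilities. Take a subordinate locally finite partition of unity $\{\alpha_\pi\}$, and set $m_f=\sum_\pi\alpha_\pi(f)m^\pi$. By concavity, $f(m_f)\ge\sup_{\pi\in\Pi_H}f(m^\pi)-\epsilon/4$. The map $z(f)=B\big(u(\langle m_f,b\rangle)^\top b\big)$ is continuous, and it loses at most a further $3\epsilon/4$. ∎

**Proof of Theorem 5.1.** Set
$$r=\lfloor\log_2|\mathcal A|\rfloor,\qquad T=\Big\lfloor\frac1{2(1-\gamma)}\Big\rfloor,\qquad L=rT\ge\frac{\log_2|\mathcal A|}{8(1-\gamma)} .$$
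Bernoulli's inequality gives $\gamma^T\ge1/2$. Let $N$ be the largest power of two with $N\le L/(128\epsilon^2)$. Then $N>L/(256\epsilon^2)\ge L$, which also gives the stated bound on $N$. A Hadamard matrix provides orthonormal vectors $v_1,\dots,v_L\in\{\pm N^{-1/2}\}^N$.

The initial state is a uniform $\sigma\in\{\pm1\}^N$. Each of the first $T$ actions writes $r$ signs, through a fixed surjection $\mathcal A\to\{\pm1\}^r$. The state records $\sigma$ and all signs written so far. After $T$ steps, the state $(\sigma,y)$ with $y\in\{\pm1\}^L$ is absorbing. At such a state we set
$$\phi=L^{-1/2}\sum_{j=1}^Ly_j\,(\sigma\odot v_j),$$
where $\odot$ is the entrywise product. This is a unit vector. At all other states $\phi=0$.

For a unit vector $w$, consider the Markov policy that writes $y_j=\operatorname{sign}\big(w^\top(\sigma\odot v_j)\big)$. Khintchine's inequality $\mathbb E|a^\top\sigma|\ge\|a\|_2/\sqrt2$ (Szarek, 1976) gives
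$$\max_\pi\langle m^\pi,w^\top\phi\rangle\ge\gamma^T\sqrt{\frac L{2N}}\ge4\epsilon .\tag{7}$$

(a) If $d<N$, the Borsuk–Ulam theorem gives a unit $w\in\mathbb R^N$ with $z(w)=z(-w)$. By (7), the corresponding policy earns at least $3\epsilon$ for both $w^\top\phi$ and $-w^\top\phi$. This is impossible.

(b) The set $\{\langle m^\pi,\phi\rangle:\pi\in\Pi\}$ is a linear image of the occupancy polytope, so it is compact and convex. By (7), it contains the ball of radius $4\epsilon$ in $\mathbb R^N$. For each $v$ in that ball, the hypothesis applied to $f(m)=-\|\langle m,\phi\rangle-v\|_2$ gives $\inf_z\|\langle m^z,\phi\rangle-v\|_2\le\epsilon$.

The index set has an internal $\epsilon/(2\Lambda)$-net of size at most $(1+4\Lambda/\epsilon)^d$. Balls of radius $2\epsilon$ around the images of this net cover the ball of radius $4\epsilon$. Comparing volumes gives $(1+4\Lambda/\epsilon)^d\ge2^N$. ∎

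**Proof of Theorem 5.2.** Take $N=\lfloor1/(4\epsilon^2)\rfloor$ absorbing states with $\mu_0$ uniform. The actions are $\pm1$, and $\phi(i,a)=ae_i$ for the standard basis vectors $e_i$. Then $\langle m^\pi,\phi\rangle=\theta/N$, where $\theta_i$ is the mean action in state $i$. For the maximum entropy optimal policy of $R$, we have $\theta_i\ge0$ exactly when $R(i,1)-R(i,-1)\ge0$.

Suppose that $R$ ranges over a space of dimension $d\le N/50$. The sets $\{i:\theta_i\ge0\}$ are the nonnegativity sets of a linear space of dimension at most $d$, so they have VC dimension at most $d$. By the Sauer–Shelah lemma, there are at most $(50e)^{N/50}<e^{N/10}$ sign patterns.

By Hoeffding's inequality, each pattern is within Hamming distance $N/4$ of at most an $e^{-N/8}$ fraction of $\{\pm1\}^N$. So some $\theta^\star\in\{\pm1\}^N$ differs from every pattern in at least $\lfloor N/4\rfloor+1$ coordinates. Each such coordinate has $|\theta_i-\theta_i^\star|\ge1$.

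Let $m^\star$ be the occupancy of the deterministic policy $\theta^\star$. Every retrieved occupancy $m$ satisfies
$$\|m-m^\star\|_\phi\ge\frac{\sqrt{\lfloor N/4\rfloor+1}}N>\frac1{2\sqrt N}\ge\epsilon,\qquad\|m-m^\star\|_1=\frac{\|\theta-\theta^\star\|_1}N>\frac14 .$$
The utility $-\|m-m^\star\|_\phi$ is therefore not optimized within $\epsilon$. ∎

### A.2 Extended counterexamples

Both examples have one state, $d=1$, $\mathcal R=\{tR_0:|t|\le1\}$, $BR_0=1$ and an exact critic. With one state, $M^zR_0=R_0+c_z$ for a constant $c_z$, and $C_z$ is also constant. These constants do not affect $\pi_z$, so the definitions below are not circular.

**Continuity is needed (Remark 3.2).** Let $R_0$ equal $1$ on one action and $-1$ on $n$ others. Set
$$F_z=\begin{cases}(1+\delta)R_0+c_z&\text{if }z\ge\frac12\log n,\\(1-\delta)R_0+c_z&\text{otherwise.}\end{cases}$$
The error is $\delta$. The odds of the first action are $e^{2z(1\pm\delta)}/n$. They are at least $n^\delta$ in the first case and at most $n^{-\delta}$ in the second. Hence $|\langle m^z,R_0\rangle|\ge1-2n^{-\delta}$ for all $z$. The 1-Lipschitz utility $-|\langle m,R_0\rangle|$ has optimum $0$, so the loss tends to $1$ as $n\to\infty$.

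**The constant 2 is sharp (Theorem 4.1).** Let $\delta\in(0,1/2]$. For each sign $\sigma$, take one action with $R_0=\sigma$ and $n$ actions with $R_0=\sigma(1-2\delta)$. On all these $n+1$ actions, set $F_z=\sigma(1-\delta)+c_z$.

This model is continuous and has error $\delta$. Every $\pi_z$ is uniform within each of the two groups, so
$$\langle m^z,R_0\rangle\le1-\frac{2\delta n}{n+1}.$$
The optimum is $1$, so the loss tends to $2\delta$ as $n\to\infty$. ∎
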